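# Simulating basic DPLL(𝒯) without cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farooque, Lengrand and Mahboubi [FLM12] encode basic DPLL(𝒯) in an inference system $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$, and that system in a focused sequent calculus $\mathsf{LK}^p(\mathcal T)$. Their second encoding spends an analytic cut on each Split. We ask how the cost of doing without these cuts depends on the theory.

The answer is governed by the Helly number $h$ of the theory, the supremum of the sizes of its minimal inconsistent sets of literals. We consider clause sets of size at most $n$ that have $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$ proofs of size at most $n$, and we measure their cut-free proof-trees in the version of $\mathsf{LK}^p(\mathcal T)$ given in [FG13].

If $h\le2$ and clauses have at most two literals, size $O(n)$ suffices. Our main result is that, for every finite $h$, size $2^{o(n)}$ suffices for clauses of any length.

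For the lower bounds we assume that consistent sets of literals with disjoint variables have a consistent union. The worst case for two-literal clauses is then $2^{\Omega(n/\log n)}$ if $h\ge3$, and $2^{\Theta(n)}$ if $h$ is infinite. For such theories, Split can therefore be eliminated at cost $2^{o(n)}$ exactly when $h$ is finite.

The precise exponent between $n/\log n$ and $o(n)$ remains open. Backjumping and lemma learning are not treated.

**Contents**

1. Encoding $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$ in cut-free $\mathsf{LK}^p(\mathcal T)$
   - 1.1 Preliminaries: split trees and tableaux
   - 1.2 Conflicts of size at most two
   - 1.3 Conflicts of unbounded size
   - 1.4 One conflict of size at least three
2. Encoding in subexponential size when conflicts are bounded
   - 2.1 Preliminaries: problems and requests
   - 2.2 Making the requests sparse
   - 2.3 Simulation

## 1 Encoding $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$ in cut-free $\mathsf{LK}^p(\mathcal T)$

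This section states the classification and proves all of it except the $2^{o(n)}$ bound.

The two systems branch on different things. Split branches on a literal, whereas a cut-free proof branches only on an input clause. A theory lemma can close a branch of a cut-free proof, but it cannot be used for branching.

Cut-elimination for $\mathsf{LK}^p(\mathcal T)$ is proved in [FG13]. The closest quantitative results we know are propositional. Cook's clause sets, whose clauses have logarithmic length, need clausal tableaux of size $2^{\Omega(n/\log n)}$ (see [Urq95]). On the other hand, Arai, Pitassi and Urquhart [APU06] show that tableaux with a more liberal decomposition of clauses simulate tree-like resolution in quasi-polynomial size. A two-literal clause has only one decomposition, so our lower bounds show that this simulation does not extend to theories.

The proof complexity of SMT solvers is studied in [RKG18] through resolution systems, which retain cuts on literals. Helly numbers occur in the classification of signed 2-SAT [CCHS10] and in lower bounds for branch-and-cut [BCCJ21].

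### 1.1 Preliminaries: split trees and tableaux

**Definition 1 (Conflicts).** A theory $\mathcal T$ consists of a non-empty class of first-order structures and a set of literals, closed under negation $l\mapsto l^\perp$ and under renaming of variables. A finite set of literals is *consistent* if some structure and valuation satisfy it.

A *conflict* is a minimal inconsistent set. The *Helly number* $h(\mathcal T)$ is the supremum of the sizes of conflicts.

The theory is *separable* if any two consistent sets with no common variable have a consistent union. Every theory given by a single structure is separable.

Below, $\Delta$ is a finite set of literals, consistent in the sequent to be proved. The set $\phi$ is a finite set of clauses, non-empty in that sequent, and $|\phi|$ is its number of literal occurrences. The size of a tree is its number of nodes. Logarithms are in base 2.

**Definition 2 (The two systems).** Read from conclusion to premisses, the rules of $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$ act on $\Delta;\phi\vdash$ as follows.

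- *Split* adds $l$ to $\Delta$ in one premiss and $l^\perp$ in the other. Both extensions must be consistent, and $l$ or $l^\perp$ must occur in $\phi$.
- *Assert* adds a unit clause $l$ to $\Delta$, under the same consistency condition.
- *Resolve* deletes $l$ from a clause if $\Delta,l$ is inconsistent.
- *Subsume* deletes a clause containing $l$ if $\Delta,l^\perp$ is inconsistent.
- *Empty* closes a sequent containing the empty clause.

The *encoding* of $\Delta;\phi\vdash$ in $\mathsf{LK}^p(\mathcal T)$ is $\Delta,\phi'\vdash$, where clauses are written with $\vee^-$ and the literals of $\Delta$ are positive. The relevant cut-free rules of [FG13] are these.

- *Select* passes from $\Gamma\vdash$ to $\Gamma\vdash[A^\perp]$, where $A\in\Gamma$ and $A^\perp$ is not negative.
- The rule for $\wedge^+$ passes to the two conjuncts of the focus.
- *Release* followed by *Store* passes from $\Gamma\vdash[l^\perp]$ to $\Gamma,l\vdash$ and makes $l$ positive, provided $l^\perp$ is not positive.
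- *Init₁* closes $\Gamma\vdash[l^\perp]$ if $l^\perp$ is positive and $l$ is inconsistent with the positive literals of $\Gamma$.
- *Init₂* closes $\Gamma\vdash$ if the positive literals of $\Gamma$ are inconsistent.

**Definition 3 (Cost of eliminating Split).** Consider the sequents $\Delta;\phi\vdash$ with $|\phi|\le n$ that have an $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$ proof of size at most $n$. The size of $\Delta$ is not counted. Let $E(n)$ be the maximum, over these sequents, of the least size of a cut-free proof of the encoding. Define $E_2(n)$ likewise, for clauses of at most two literals.

**Theorem 4.** *Let $h=h(\mathcal T)$.*

1. *If $h\le2$, then $E_2(n)=O(n)$.*
2. *If $h<\infty$, then $E(n)\le2^{o(n)}$.*
3. *If $\mathcal T$ is separable and $h\ge3$, then $E_2(n)\ge2^{\Omega(n/\log n)}$.*
4. *If $\mathcal T$ is separable and $h=\infty$, then $E_2(n)$ and $E(n)$ are both $2^{\Theta(n)}$.*

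**Remark 5.** Each case occurs among familiar theories.

| Atoms | $h$ | $E_2(n)$ |
|---|---|---|
| propositional atoms; rational bounds $x\le c$ | $2$ | $O(n)$ |
| $x=c$, over $d\ge3$ named values | $d$ | between $2^{\Omega(n/\log n)}$ and $2^{o(n)}$ |
| $x\in H$, for half-spaces $H$ of a fixed $\mathbb R^d$, $d\ge2$ | $d+1$ | between $2^{\Omega(n/\log n)}$ and $2^{o(n)}$ |
| equality; difference logic; linear arithmetic | $\infty$ | $2^{\Theta(n)}$ |

We first replace both kinds of proof by simpler trees.

**Definition 6 (Split trees, tableaux).** In both kinds of tree, each node $v$ carries a set of literals $\Delta_v$, equal to $\Delta$ at the root.

In a *split tree*, the two children of an inner node add some $l$ and $l^\perp$ respectively. Each leaf $\lambda$ has a clause $C_\lambda\in\phi$ such that $\Delta_\lambda,l$ is inconsistent for every $l\in C_\lambda$. If $\Delta_\lambda$ is inconsistent, any clause will do.

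In a *tableau*, each inner node *expands* a clause of $\phi$: it has one child for each literal of the clause, which adds that literal. The sets at the leaves are inconsistent.

**Lemma 7.**

(a) *An $\mathsf{LK}_{\mathsf{DPLL}}(\mathcal T)$ proof of size $n$ gives a split tree with at most $n$ leaves.*

(b) *Suppose clauses have at most two literals. A split tree with $t$ leaves that splits only on atoms of $\phi$ gives a proof of size at most $4t$.*

*Proof.* (a) Every clause in the proof comes from a clause of $\phi$ by deleting literals inconsistent with the current $\Delta$. So Empty gives a leaf, and Assert on $l$ gives a split whose $l^\perp$-child is a leaf. Keep the Splits and ignore the other rules.

(b) If $\Delta_v,l$ is inconsistent, then $\Delta_v$ has the same models as $\Delta_v,l^\perp$. In that case omit the split and keep the $l^\perp$-subtree. The remaining splits are instances of Split. Each leaf needs at most two Resolves and one Empty. ∎

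**Lemma 8.**

(a) *A tableau of size $t$ gives a cut-free proof of the encoding of size $O(t)$.*

(b) *A cut-free proof of size $t$ gives a tableau with at most $t$ leaves.*

*Proof.* (a) We maintain that the positive literals are those of $\Delta_v$. If $\Delta_v$ is inconsistent, apply Init₂. Skip the expansion of a unit clause already in $\Delta_v$. For any other expansion of $C$, Select and $\wedge^+$ produce the foci $[l^\perp]$ for $l\in C$. If $l^\perp$ is positive, it lies in $\Delta_v$ and Init₁ applies. Otherwise Release and Store add $l$.

(b) First expand all unit clauses, which causes no branching. Selecting a clause produces a focus $[l^\perp]$ for each of its literals. That branch either stores $l$, or closes because $l$ is inconsistent with the literals on the left. This is an expansion. The other steps add no new literal, and they close only inconsistent branches. ∎

The proof of (b) does not use polarities. Our lower bounds therefore hold for every polarisation of literals, and also for the original calculus of [FLM12].

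A tableau is a strategy in a game. Prover names a clause, Adversary picks one of its literals, and the game continues at least until $\Delta$ and the picked literals are inconsistent. Suppose Adversary has a policy that leaves him a *free choice* between two answers at least $t$ times in every play. Then every tableau has at least $2^t$ leaves, since at each free choice he can enter the subtree with fewer leaves.

### 1.2 Conflicts of size at most two

We adapt the propagation argument for 2-SAT of [EIS76].

*Proof of Theorem 4(1).* A *choice* for a set of clauses consists of one literal from each. By soundness, there is a minimal $\phi_0\subseteq\phi$ that has no choice consistent with $\Delta$.

Expand any clause of $\phi_0$. On each consistent branch, keep expanding new clauses of $\phi_0$ that have a literal inconsistent with the branch. Each of these later expansions leaves at most one consistent child, so the tree has size $O(n)$.

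Suppose the process stops at a consistent set $\Delta\cup A$. By minimality, the unexpanded clauses of $\phi_0$ have a choice $B$ consistent with $\Delta$. Since the process stopped, each literal of $B$ is consistent with $\Delta\cup A$. Hence every subset of $\Delta\cup A\cup B$ of size at most two is consistent. As $h\le2$, the whole set is consistent, contrary to the definition of $\phi_0$.

The tree is therefore a tableau, and Lemma 8(a) applies. ∎

### 1.3 Conflicts of unbounded size

The clauses used here resemble the diamond formulae of [BDM08], except that all the atoms needed for a short proof are present.

*Proof of Theorem 4(4).* Expanding every clause once gives $E(n)\le2^{O(n)}$.

For the lower bound, let $N\ge2$ and take a conflict $\{a_1,\dots,a_r\}$ with $r\ge N$. Let $z_1,\dots,z_N$ be copies of $a_1$ on fresh variables. By minimality of the conflict, both $z_i$ and $z_i^\perp$ are consistent. Put

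$$\Delta=\{a_{N+1},\dots,a_r\},\qquad \phi=\{a_i\vee z_i,\ \ a_i\vee z_i^\perp\ :\ 1\le i\le N\}.$$

Split on $a_1,\dots,a_N$ in turn, closing each $a_i^\perp$-child by a split on $z_i$. This split tree has $2N+1$ leaves, so Lemma 7(b) gives a proof of size $O(N)$.

Adversary answers freely the first time a clause with index $i$ is named, and answers $a_i$ afterwards. He picks at most one of $z_i,z_i^\perp$. By separability, the play cannot end before all of $a_1,\dots,a_N$ are picked. He thus has $N$ free choices, and Lemma 8(b) concludes. ∎

### 1.4 One conflict of size at least three

In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors are all pebbled, and may be removed at any time. Paul, Tarjan and Celoni [PTC77] construct, for every large $N$, a graph with $O(N)$ vertices and in-degree at most two in which pebbling some vertex $o$ requires $\Omega(N/\log N)$ pebbles.

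By keeping only $o$ and its ancestors, we may assume that $o$ is the only sink. We may also assume out-degree at most two, by replacing the edges leaving each vertex with a binary tree of copies of that vertex. A pebbling of the new graph projects to one of the old graph, so the lower bound is preserved.

Let $p(U,W)$ be the number of pebbles needed to reach some vertex of $W$ when vertices of $U$ may be pebbled at any time. For every vertex $x$,

$$p(U,W)\le\max\{\,p(U,W\cup\{x\}),\ \ p(U\cup\{x\},W)+1\,\}.\tag{1}$$

Indeed, first reach $W\cup\{x\}$. If the vertex reached is $x$, keep only that pebble and start again. This potential, and its use by an adversary, come from Ben-Sasson, Impagliazzo and Wigderson [BIW04].

*Proof of Theorem 4(3).* Fix a conflict consisting of three literals $a,b,c$ and a possibly empty remainder $R$. A *triple* is a copy of $a,b,c$ on fresh variables, with the corresponding copy of $R$ placed in $\Delta$. By separability, a set of literals taken from triples is inconsistent with the copies of $R$ exactly when it contains a whole triple.

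**The sequent.** Give each vertex $v$ a triple $a_v,b_v,c_v$. Add to $\Delta$ the literals $b_o,c_o$, and $a_v$ for each source $v$.

Let $v$ have predecessors $u,w$, with $u=w$ if there is only one. For each $y\in\{b_u,c_u\}$ and $y'\in\{b_w,c_w\}$, take a new triple $g_1,g_2,g_3$ and add to $\phi$ the *gadget*

$$a_v\vee g_1,\qquad y\vee g_2,\qquad y'\vee g_3.$$

**A short proof.** Split on the literals $a_v$ of the non-sources, in topological order. Below the $a_v^\perp$-child, split on all the other atoms of the gadgets of $v$. There are at most 16 of them.

Consider a resulting leaf whose set is consistent. It contains $a_u$ and $a_w$, hence $y^\perp$ and $y'^\perp$ for some $y,y'$. It also contains some $g_i^\perp$ of the corresponding gadget, so it falsifies a clause. The last branch contains $a_o,b_o,c_o$ and is inconsistent. Lemma 7(b) gives a proof of size $O(N)$.

**Adversary.** He maintains disjoint sets $U$ and $W$, initially the sources and $\{o\}$. He also maintains a partial map $\mu$ with $\mu(x)\in\{b_x,c_x\}$, initially empty, whose values never change once set.

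Suppose Prover names $l\vee g$, with $l$ in the triple of a vertex $x$. If $x\notin U\cup W$, Adversary adds $x$ to $W$ when this leaves $p(U,W)$ unchanged, and to $U$ otherwise. In the latter case $p(U,W)$ drops by at most one, by (1). He then answers as follows.

- **$x\in W$.** He picks $g$ if $l=a_x$, and $l$ otherwise.
- **$x\in U$ and $l\ne a_x$.** If $\mu(x)$ is undefined, he sets it freely. He picks $l$ if $l=\mu(x)$, and $g$ otherwise.
- **$x\in U$ and $l=a_x$.** Let $y\vee g_2$ be the second clause of the gadget, with $y\in\{b_u,c_u\}$. If $\mu(u)$ is defined, he picks $a_x$. Otherwise he sets $\mu(u)=y$ and answers freely.

Each new value of $\mu$ comes with a free choice.

The triple of a vertex is never completed. So the play ends only after $g_1,g_2,g_3$ have been picked in some gadget, say for $v,y,y'$. The answers $g_2$ and $g_3$ show that $u,w\in U$ and $\mu(u)\neq y$. Hence $g_1$ was not picked by the third rule, and $v\in W$. At that point $p(U,W)\le3$.

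Thus $\Omega(N/\log N)$ vertices were added to $U$. For each of them, $\mu$ is defined at the vertex itself or at one of its predecessors. As out-degrees are at most two, each value of $\mu$ accounts for at most three such vertices. Adversary therefore has $\Omega(N/\log N)$ free choices, and Lemma 8(b) concludes. ∎

## 2 Encoding in subexponential size when conflicts are bounded

It remains to prove Theorem 4(2). Expanding the clause of every leaf of a split tree closes a tableau. We show that, for bounded clauses and conflicts, a vanishing fraction of these expansions suffices on each branch.

The starting point is the recursion of Hopcroft, Paul and Valiant [HPV77], in the game form of Dymond and Tompa [DT85]. If two halves of a problem interact little, one inspects the interface and discards a half. Here a tableau cannot ask for the value of a split literal, and $n$ literals may form on the order of $n^h$ conflicts.

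We therefore first reduce to subproblems that have a small interface. The reduction predicts that certain sets of answers will not occur, and arranges that few predictions fail. The predictions are made with capped lists adapted from the online container algorithm of Saxton and Thomason [ST16]. No result of these papers is assumed.

### 2.1 Preliminaries: problems and requests

Fix integers $h\ge2$ and $k\ge1$. All constants below may depend on them.

**Definition 9 (Problems).** A *problem* $P$ is a full binary tree with $|P|$ leaves. The leaves carry pairwise disjoint sets of between $1$ and $k$ *tokens*. Each node $v$ carries an upward-closed family $X_v$ of sets of tokens of $P$, such that:

- $X_v=X_{v_0}\cap X_{v_1}$ if $v$ has children $v_0,v_1$;
- $\{t\}\in X_\lambda$ for every token $t$ of a leaf $\lambda$;
- the minimal members of each $X_v$ have at most $h$ elements.

The members of the root family are the *exits* of $P$. A *query* to a leaf returns one of its tokens, chosen by an adversary, and a repeated query returns the same token. The problem is *solved* once the tokens received form an exit. Querying all the leaves solves it.

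In the application, tokens are the literals of the clauses $C_\lambda$, and $X_v$ consists of the sets inconsistent with $\Delta_v$.

Let $\rho$ be the set of tokens received so far. The following operations preserve the three conditions.

- $P_v$ is the subtree at $v$, with the families restricted to its tokens.
- $P|\rho$ keeps only the answer at each queried leaf, and replaces each $X_v$ by $\{S:S\cup\rho\in X_v\}$.
- $P+Z$, for a family $Z$ of sets of size at most $h$, adds to each $X_v$ all supersets of members of $Z$.
- $P\setminus v$ is defined when $v$ is not the root and $\rho\in X_v$. In $P|\rho$, the parent and the sibling of $v$ then have the same family. Delete the subtree at $v$ and its tokens, and replace the parent by the sibling.

In particular, one can solve $P$ by solving $P_v$ and then $P\setminus v$.

**Definition 10 (Subproblems).** At a given moment, a problem $Q$ is a *subproblem* of $P$ if its leaves, with their tokens, are leaves of $P|\rho$, and every exit of $P|\rho$ made of tokens of $Q$ is an exit of $Q$.

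Examples are $(P|\rho)_v$, $(P|\rho)+Z$ and $P\setminus v$. The notion is transitive: if only leaves of $Q$ are queried in the meantime, a later subproblem of $Q$ is a subproblem of $P$.

**Definition 11 (Requests).** A *division* is a pair $(Q,v)$ with $|Q|/3\le|Q_v|\le2|Q|/3$. A *local exit* of the division is an exit of $Q_v$ that is not an exit of $Q$.

A *procedure* for $P$ is a strategy that may make queries and may also issue *requests*. A request is a division $(Q,v)$ of a current subproblem. The adversary serves it by querying leaves of $Q$ in any way that leaves $Q$ solved, and the answers count as received. The requests must have pairwise disjoint sets of leaves. The *cost* is the number of the procedure's own queries plus the number of its requests.

A class $\mathcal R$ of divisions is *sufficient* if for every $\delta>0$ there is an $M$ such that every problem $P$ is solved at cost at most $\delta|P|+M$, using only requests from $\mathcal R$.

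Every problem with at least two leaves has a division, found by descending into larger children. So the class of all divisions is sufficient, at cost 1.

**Definition 12 (Tilings).** A *tiling* $\mathcal K$ is a family of non-empty sets of at most $h$ tokens, called *tiles*. It contains all singletons and is closed under non-empty subsets. Its *degree* is the largest number of tiles containing one token. Subproblems inherit tilings by restriction.

The *$\mathcal K$-rank* of a set is the least number of tiles that partition it. A division $(Q,v)$ is *$(\mathcal K,m,\varepsilon)$-sparse* if every family of pairwise disjoint non-empty local exits, each of size at most $h$ and $\mathcal K$-rank at most $m$, has fewer than $\varepsilon|Q|$ members.

### 2.2 Making the requests sparse

We shall apply the next lemma only with $m=h$ and the tiling by singletons. The other tilings are needed for the induction.

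**Lemma 13.** *Let $\mathcal R$ be sufficient and let $0\le m\le h$. For all $\varepsilon,\delta>0$ and $d\ge1$ there is an $M$ with the following property. Every problem $P$ with a tiling $\mathcal K$ of degree at most $d$ is solved at cost at most $\delta|P|+M$, using only $(\mathcal K,m,\varepsilon)$-sparse requests from $\mathcal R$.*

*Proof.* We use induction on $m$. For $m=0$, every division is sparse.

Let $m\ge1$, and fix $d$ and $\varepsilon$, with $\varepsilon\le1$ without loss of generality. Call a request *admissible* if it lies in $\mathcal R$ and is $(\mathcal K,m,\varepsilon)$-sparse.

A tile of $\mathcal K$ is *live* in a problem if it consists of tokens of that problem and is not an exit. Let $w(P)\le dk|P|$ be the number of live tiles. If some leaf has no live singleton, one query solves $P$. Otherwise $|P|\le w(P)$.

Let $c$ be the infimum of the numbers $c'\ge0$ for which there is an $M$ such that every problem, with any tiling of degree at most $d$, is solved with admissible requests at cost at most $c'w(P)+M$. Then $c\le1$, and it suffices to show that $c=0$. We assume $c>0$ and construct a procedure with a coefficient smaller than $c$.

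**Step 1: constants.** Put

$$\zeta=\frac{\varepsilon}{16\,dk\,h^h},\qquad\gamma=\frac{c\zeta}{4}.$$

Choose $M_0\ge1$ such that cost $(c+\gamma)w+M_0$ is always achievable, and an integer $s\ge2M_0/\gamma$. Choose integers $D_m,\dots,D_1$, in that order, with

$$D_m\ge\frac{dks}{\zeta},\qquad D_i\ge\frac{hs}{\gamma\zeta}\,D_{i+1}.$$

Put $L=D_1$ and $M_{L+1}=M_0$. For $t=L,\dots,1$, define

$$\delta_t=\frac{\gamma}{L(1+2M_{t+1})},\qquad M_t=M'_t\,(1+2M_{t+1}),$$

where $M'_t$ is the constant given by the induction hypothesis for $\varepsilon/2$, $\delta_t$ and degree $d+2^hL$.

None of these constants depends on the problem. Now fix $P$ and $\mathcal K$, and write $n=|P|$ and $N=w(P)$. We may assume that every leaf has a live singleton, so that $n\le N\le dkn$.

**Step 2: the recursion.** We define routines $\Pi_1,\dots,\Pi_{L+1}$ and run $\Pi_1(P)$. Along the way we record certain sets of tokens, called *edges*.

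For $t\le L$, the call $\Pi_t(P')$ first forms a tiling $\mathcal K'$ of $P'$, by adding to $\mathcal K$ all non-empty subsets of the edges recorded so far and restricting to $P'$. It then runs the procedure given by the induction hypothesis for $\mathcal K'$, $\varepsilon/2$ and $\delta_t$. Each request $(Q,v)$ of that procedure is said to have *depth* $t$, and is treated as follows.

- If it is admissible, we issue it as our own request.
- Otherwise it has at least $\varepsilon|Q|$ disjoint non-empty local exits of size at most $h$ and $\mathcal K$-rank at most $m$. Fewer than $\varepsilon|Q|/2$ of them have $\mathcal K'$-rank at most $m-1$. Record the others as edges of depth $t$. Each has $\mathcal K$-rank exactly $m$, so we partition it into $m$ tiles of $\mathcal K$, its *parts*. Then serve the request by $\Pi_{t+1}(Q_v)$ followed by $\Pi_{t+1}(Q\setminus v)$.

Requests of the same depth have disjoint leaves. The edges have three properties.

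**(E1)** *Each token lies in at most $L$ edges.* Indeed, edges of the same depth are disjoint. In particular $\mathcal K'$ has degree at most $d+2^hL$, as required.

**(E2)** *Every part of an edge is live in $P$.* Otherwise that part, and hence the edge, would be an exit of the subproblem $Q$.

**(E3)** *Two edges share at most one part.* Intersecting edges come from nested requests of different depths. So the first was recorded before the start of the call that records the second. The union of two shared parts would be a tile of that call's $\mathcal K'$, and the second edge would have $\mathcal K'$-rank at most $m-1$.

The last routine, $\Pi_{L+1}(P')$, cuts its problem into *blocks*. If $|P'|\le s$, then $P'$ is a block. Otherwise it chooses $v$ with $s/2<|P'_v|\le s$, solves $P'_v$ as a block, and continues with $P'\setminus v$. Over the whole run, blocks have disjoint leaves.

**Step 3: solving a block.** We keep lists $G_1,\dots,G_m$, shared by the whole run. An entry of $G_i$ is an edge with $m-i+1$ of its parts marked *pending*; its other parts have been received. An edge enters $G_1$ when it is recorded, with all its parts pending. Entries are never removed. A tile is *$i$-full* if it is pending in $D_i$ entries of $G_i$.

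At the start of a block $B$, and for $i<m$, say that an entry of $G_i$ is *open at* $x$ if:

- $x$ is a pending part made of tokens of $B$; and
- every other pending part is not $(i+1)$-full, and has no token at a leaf of $B$ or of an earlier block.

Let $Z_B$ be the set of tiles $x$ such that, for some $i<m$, at least $\zeta D_i$ entries of $G_i$ are open at $x$. These are the tiles that we predict will not be received. Solve $B+Z_B$ with admissible requests, at cost at most $(c+\gamma)\,w(B+Z_B)+M_0$.

If this does not solve $B$, then some $x\in Z_B$ has been received in full, and we call $B$ *spoiled*. In that case, query all its leaves. Then choose one such $x$ and a corresponding $i$. Copy into $G_{i+1}$ the entries of $G_i$ that were open at $x$, with $x$ no longer pending.

By (E3), this copying raises the count of any tile in $G_{i+1}$ by at most one. Together with (E1), it follows that **each tile is pending in at most $D_i$ entries of $G_i$**, for every $i$. By (E2), $|G_i|\le D_iN$.

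An entry that has been copied is never open again, so each edge has at most one entry in each list. Also, when an entry is created, its pending parts have no token at a leaf of a block already started.

Each spoiled block adds at least $\zeta D_i$ entries to some $G_{i+1}$. The number of spoiled blocks is therefore at most

$$\sum_{i<m}\frac{D_{i+1}N}{\zeta D_i}\le\frac{\gamma N}{s}.\tag{2}$$

This completes the procedure. It solves $P$, and its requests are admissible divisions of subproblems with disjoint leaves.

**Step 4: many tiles are lost.** Call a live tile of $P$ *lost* if it is live in none of the problems $B+Z_B$. Let $\eta N$ be the number of lost tiles. Since the $B+Z_B$ are subproblems with disjoint leaves,

$$\sum_B w(B+Z_B)=(1-\eta)N.\tag{3}$$

We claim that $\eta\ge2\zeta$. At the end of the run, put $g_i=|G_i|/(D_iN)$.

Consider an entry of $G_m$, with pending part $x$, whose edge was recorded at $(Q,v)$. Suppose $x$ consists of tokens of a block $B$. Then $B$ is a subproblem of $Q_v$, started after the other parts were received. The edge is an exit of $Q_v$, so $x$ is an exit of $B$. Thus $x$ is lost whether or not it lies in a block, and $g_m\le\eta$.

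For $i<m$, each entry of $G_i$ falls under one of four cases.

- **A pending part is lost.** There are at most $\eta D_iN$ such entries.
- **A pending part is $(i+1)$-full at the end of the run.** At most $h|G_{i+1}|/D_{i+1}=hg_{i+1}N$ tiles are $(i+1)$-full. This gives at most $hg_{i+1}D_iN$ entries.
- **Two pending parts lie in the same block.** A block contains at most $dks$ tiles. By (E2) and (E3), this gives at most $dksN\le\zeta D_iN$ entries.
- **None of the above.** Then the pending parts lie in distinct blocks, all started after the entry was created. Let $x$ be the part in the earliest of them, $B$. The entry was open at $x$ at the start of $B$. Since $x$ is not lost, $x\notin Z_B$. So each $x$ accounts for fewer than $\zeta D_i$ entries, giving at most $\zeta D_iN$ in all.

Hence $g_i\le\eta+2\zeta+hg_{i+1}$. Since $m\le h$, we obtain

$$g_1\le h^h(\eta+2\zeta).\tag{4}$$

Suppose at least $n/2$ leaves lie in no block. Each of them has a lost singleton, so $\eta\ge1/(2dk)\ge2\zeta$.

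Otherwise, at each of the $L$ depths, the non-admissible requests cover at least $n/2$ leaves, because they contain all the blocks. Then $|G_1|\ge L\varepsilon n/4$, so $g_1\ge\varepsilon/(4dk)=4\zeta h^h$. By (4), again $\eta\ge2\zeta$.

**Step 5: the cost.** Call *overhead* the cost of the procedures taken from the induction hypothesis, plus $M_0$ for each call of $\Pi_{L+1}$. This includes the admissible requests issued in Step 2. By downward induction on $t$, the overhead of $\Pi_t(P')$ is at most $(L+1-t)\gamma|P'|/L+M_t$. Indeed, each request causes at most two calls of $\Pi_{t+1}$, and all these calls have disjoint leaves, so the overhead is at most

$$(\delta_t|P'|+M'_t)(1+2M_{t+1})+(L-t)\gamma|P'|/L.$$

The total overhead is thus at most $\gamma n+M_1$.

The overhead pays the constant $M_0$ for the last block of each call of $\Pi_{L+1}$. All other blocks have more than $s/2$ leaves, so their constants add up to at most $2M_0n/s\le\gamma n$. By (2), the extra queries in spoiled blocks cost at most $\gamma N$. With (3), the total cost is at most

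$$(c+\gamma)(1-2\zeta)N+3\gamma N+M_1\ \le\ c(1-\zeta)N+M_1.$$

This contradicts the definition of $c$. ∎

### 2.3 Simulation

**Definition 14 (Flat divisions).** A division is *$r$-flat* if all its minimal local exits have at most $r$ elements.

An exit of $Q_v$ contained in a local exit is itself a local exit. So minimal local exits are minimal exits of $Q_v$, and every division is $h$-flat.

**Lemma 15.** *The class of $0$-flat divisions is sufficient.*

*Proof.* The $h$-flat divisions are sufficient. We assume that the $r$-flat divisions are sufficient, with $1\le r\le h$, and prove the same for $r-1$.

Given $\delta$, put $\varepsilon=\delta/(2h)$. Apply Lemma 13 to the $r$-flat divisions, with $m=h$, the tiling by singletons, and $\delta/2$ in place of $\delta$.

When the resulting procedure issues $(Q,v)$, take a maximal family of pairwise disjoint non-empty minimal local exits. It has fewer than $\varepsilon|Q|$ members. Query the leaves of all their tokens, let $\rho$ be the set of answers, and issue $(Q|\rho,v)$ instead. Over the whole run this adds at most $h\varepsilon|P|=\delta|P|/2$ queries.

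Let $S$ be a minimal local exit of $(Q|\rho,v)$. Then $S\cup\rho$ is a local exit of $(Q,v)$, so it contains a minimal one, $S^*$, with $|S^*|\le r$. By minimality, $S=S^*\setminus\rho$.

If $S^*$ is empty, so is $S$. Otherwise $S^*$ meets a member of the maximal family, so it contains a token of a queried leaf. This token lies in $S\cup\rho$, and $Q|\rho$ keeps only the answer at that leaf. Hence the token lies in $\rho$, and $|S|\le r-1$. ∎

**Theorem 16.** *For all $h$, $k$ and $\delta>0$ there is an $M$ such that every problem $P$ can be solved with at most $\delta|P|+M$ queries and no requests.*

*Proof.* Let $(Q,v)$ be $0$-flat. If $\emptyset$ is an exit of $Q_v$, it suffices to solve $Q\setminus v$. Otherwise there is no local exit, and it suffices to solve $Q_v$. In both cases $Q$ is solved by solving a problem with at most $2|Q|/3$ leaves.

Let $c\le1$ be the infimum of the numbers $c'\ge0$ such that, for some $M$, at most $c'|P|+M$ queries always suffice. Given $\gamma>0$, let $M_0$ be a constant that works for $c+\gamma$.

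By Lemma 15, there is a procedure of cost at most $\gamma|P|/(1+M_0)+M$ whose requests are $0$-flat. Serve each request $(Q,v)$ with at most $\frac23(c+\gamma)|Q|+M_0$ queries. The requests have disjoint leaves, so the total number of queries is at most

$$\left(\gamma+\tfrac23(c+\gamma)\right)|P|+(1+M_0)M.$$

Letting $\gamma$ tend to $0$ gives $c\le2c/3$. Hence $c=0$. ∎

*Proof of Theorem 4(2).* Take a sequent as in Definition 3, and a split tree for it with at most $n$ leaves (Lemma 7(a)). Put $h=\max(2,h(\mathcal T))$, and fix $k\ge3$ and $\delta>0$.

First expand every clause with more than $k$ literals. For these clauses $\log|C|\le|C|(\log k)/k$, so this produces at most $2^{n(\log k)/k}$ branches.

On each branch, turn the split tree into a problem. If $|C_\lambda|\le k$, the tokens of $\lambda$ are the pairs $(\lambda,l)$ with $l\in C_\lambda$. Otherwise its only token is $(\lambda,l)$, where $l$ is the literal already chosen from $C_\lambda$. Let $X_v$ consist of the sets of tokens whose literals, together with $\Delta_v$, are inconsistent. The three conditions of Definition 9 hold:

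- a set is inconsistent exactly when its extensions by $l$ and by $l^\perp$ both are;
- each literal of $C_\lambda$ is inconsistent with $\Delta_\lambda$;
- every inconsistent set contains a conflict, which has at most $h$ literals.

The first query to $\lambda$ is performed by expanding $C_\lambda$, or by doing nothing if $|C_\lambda|>k$. An exit closes the branch. Theorem 16 therefore yields a tableau of depth $O(n)$ with at most

$$2^{n(\log k)/k}\cdot k^{\delta n+M}$$

leaves. By Lemma 8(a),

$$\limsup_{n\to\infty}\frac{\log E(n)}{n}\le\frac{\log k}{k}+\delta\log k.$$

Let $\delta$ tend to $0$, and then $k$ to infinity. ∎

**Corollary 17.** *For a separable theory, $E(n)\le2^{o(n)}$ if and only if $h(\mathcal T)$ is finite, and $E_2(n)$ is polynomially bounded if and only if $h(\mathcal T)\le2$.*

**Remark 18.** The $2^{o(n)}$ bound depends on the theory only through $h$. It still holds if Split may use literals that do not occur in $\phi$, since split trees allow this. The proof gives no explicit rate for the $o(n)$, and we do not know whether it can be replaced by $O(n/\log n)$ for every finite $h$.

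## References

[APU06] N. H. Arai, T. Pitassi, A. Urquhart. The complexity of analytic tableaux. *J. Symbolic Logic* 71, 2006.

[BCCJ21] A. Basu, T. Chen, M. Conforti, H. Jiang. Helly systems and certificates in optimization. arXiv:2111.05225.

[BDM08] N. Bjørner, B. Dutertre, L. de Moura. Accelerating lemma learning using joins: DPLL(⊔). *LPAR*, short paper, 2008.

[BIW04] E. Ben-Sasson, R. Impagliazzo, A. Wigderson. Near optimal separation of tree-like and general resolution. *Combinatorica* 24, 2004.

[CCHS10] V. Chepoi, N. Creignou, M. Hermann, G. Salzer. The Helly property and satisfiability of Boolean formulas defined on set families. *European J. Combin.* 31, 2010.

[DT85] P. W. Dymond, M. Tompa. Speedups of deterministic machines by synchronous parallel machines. *J. Comput. System Sci.* 30, 1985.

[EIS76] S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.* 5, 1976.

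[FG13] M. Farooque, S. Graham-Lengrand. Sequent calculi with procedure calls. arXiv:1304.6279.

[FLM12] M. Farooque, S. Lengrand, A. Mahboubi. Two simulations about DPLL(T). arXiv:1204.5159.

[HPV77] J. Hopcroft, W. Paul, L. Valiant. On time versus space. *J. ACM* 24, 1977.

[PTC77] W. J. Paul, R. E. Tarjan, J. R. Celoni. Space bounds for a game on graphs. *Math. Systems Theory* 10, 1977.

[RKG18] R. Robere, A. Kolokolova, V. Ganesh. The proof complexity of SMT solvers. *CAV*, 2018.

[ST16] D. Saxton, A. Thomason. Online containers for hypergraphs, with applications to linear equations. arXiv:1611.01433.

[Urq95] A. Urquhart. The complexity of propositional proofs. *Bull. Symbolic Logic* 1, 1995.
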